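\documentclass{amsart}

\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\nei}{{\mathcal N}}
\newcommand{\dee}{{\mathcal D}}
\newcommand{\land}{{\mathcal E}(n,\theta)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{The Memory Cost of Robust Randomization in Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much of the exponential convergence rate of restarted gradient descent is lost when the energy landscape is unknown. Suppose that the global well has depth less than $n$ and mass at most a fixed $\theta<1$, the other wells being arbitrary. For algorithms which decide when to restart from local energy values and $s$ memory states, the least worst-case loss against the best tuned restart schedule is a factor of order $\log n+n/(s+\log n)$. We find the leading constant unless $s$ is of order $n/\log n$. When the mass is at most $1/n$ and $s\le\log n$, the order is instead $s^2n^{1/s}/\log n$.
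\end{abstract}

\maketitle

\section{Introduction}

This paper starts from a proposal of Theodosopoulos \cite{T}. He studied the algorithm which takes a steepest descent step with probability $p$ and otherwise restarts at a random point, and he measured it by the exponential rate at which its failure probability decays. On the basis of computations he argued that a suitable level of randomization $1-p$ keeps this rate competitive across landscapes about which little is known. We ask how competitive it can be, and how much is gained by enlarging the class of algorithms.

Restarting without prior knowledge is well understood when memory is free. Luby, Sinclair and Zuckerman \cite{LSZ} showed that a logarithmic factor in the expected running time is necessary and sufficient, and Alt et al.\ \cite{AGMKW} constructed schedules with small tail probabilities. See \cite{Sc,AH} for more recent schedules. The algorithms of \cite{T}, on the other hand, have no memory at all. We interpolate by allowing $s$ memory states.

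Consider all landscapes in which descent inside the global well takes fewer than $n$ steps, and a restart lands in that well with probability at most a fixed $\theta<1$. The {\it loss} of an algorithm is the largest factor by which its rate falls short of that of the restart schedule tuned to the landscape. Our main result is that the least loss with $s$ states has order
$$\log n+\frac{n}{s+\log n}.$$
The first term is the logarithm familiar from \cite{LSZ}. To our knowledge the second is new. The lower bound allows the algorithm to read the energies at and next to its current position, and so to recognize local minima. The upper bound uses no such information.

It follows that the Bernoulli algorithm of \cite{T}, with $1-p\sim(\log n)/n$, is optimal up to a constant among algorithms with $O(\log n)$ states. We show that the same holds among algorithms with independent, identically distributed times between restarts. Its loss is nevertheless almost linear in $n$. A logarithmic loss requires order $n/\log n$ states, although $\log n$ states suffice when the criterion is the expected running time.

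Section 2 describes the algorithms and reduces their analysis to a single regeneration cycle. Section 3 proves the main result. Section 4 finds the minimax level of Bernoulli randomization and compares it with arbitrary restart laws. Section 5 treats global wells of mass at most $1/n$, where the tradeoff takes a different form. We close with a comparison to related work, and an appendix lists the notation.

\section{Class of Algorithms and Regeneration Estimates}

As in \cite{T}, a landscape consists of a finite set $\X$, an energy $f$ with minimum $0$, a probability measure $\mu$, and neighborhoods $\nei(x)\ni x$, which need not be symmetric. We denote the whole landscape by $f$. The descent map $\dee f(x)$ selects a minimizer of $f$ on $\nei(x)$, with ties broken deterministically and in favor of $x$. Let $q(j)$ be the $\mu$-mass of the points which first reach $f^{-1}(0)$ after exactly $j$ descents, and put
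$$F(t)=\sum_{j<t}q(j),\qquad h(t)=-\log(1-F(t)).$$
For $n\ge2$ and $0<\theta<1$, let $\land$ be the class of landscapes with $q(j)=0$ for $j\ge n$ and $0<F(n)\le\theta$. Nothing is assumed about the other wells. Throughout,
$$\kappa=-\log(1-\theta).$$

The {\it view} $v(x)$ consists of $f(x)$ and the multiset of energies on $\nei(x)$. An {\it algorithm with $s$ states} assigns to each possible view $v$ two nonnegative $s\times s$ matrices $D_v,J_v$ whose sum is stochastic. No regularity in $v$ is required. It runs on $\X\times\{1,\dots,s\}$ with generator
$$[\G\phi](x,i)=\sum_jD_{v(x)}(i,j)\,\phi(\dee f(x),j)+\sum_jJ_{v(x)}(i,j)\,\E^\mu[\phi(\cdot,j)]-\phi(x,i).$$
The two kinds of transition are {\it descents} and {\it jumps}. The initial position has law $\mu$, and the initial state is drawn independently from a fixed law. The algorithm is {\it blind} if the matrices do not depend on $v$, and {\it deterministic} if all their entries are $0$ or $1$. The Bernoulli algorithm $\B_p$ is blind, with $s=1$ and $D=p$; these form the class ${\mathcal A}_2$ of \cite{T}. The algorithm $\G_1$ of \cite{T}, which jumps exactly at local minima, is deterministic with $s=1$.

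Let $\tau$ be the hitting time of $f^{-1}(0)$. The convergence rate is
$$\xi(\G,f)=\liminf_{N\to\infty}-\frac1N\log\PP(\tau\ge N).$$
The jumps divide the trajectory into {\it runs}, and the length of a run is its number of points. Suppose that the lengths are chosen independently of the positions. Given that the first $N$ points form runs of lengths $\ell_1,\ell_2,\dots$, the probability that they all miss $f^{-1}(0)$ is $\exp(-\sum_ih(\ell_i))$. The best rate of such a schedule is therefore
$$\xi^*(f)=\max_{1\le t\le n}\frac{h(t)}t,$$
attained by restarting periodically (compare \cite{ER}). We define
$$R(\G)=\sup_{f\in\land}\frac{\xi^*(f)}{\xi(\G,f)},\qquad R(n,s,\theta)=\inf_\G R(\G).$$
The infimum is over algorithms with at most $s$ states, which may depend on $n$ and $\theta$.

Call a blind algorithm {\it regenerative} if some of its jump transitions can be marked so that a marked jump is reachable from every state, and the marked jumps cut the sequence of states and transitions into independent, identically distributed {\it rounds}. Let $L$ be the number of points in a round and $N_t$ the number of its runs of length at least $t$. Since $\sum_tN_t=L$, the numbers
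$$\nu(t)=\E N_t/\E L\qquad(t\ge1)$$
are nonincreasing and sum to $1$.

We use two elementary bounds. An increasing and a decreasing function of a random variable $S$ are negatively correlated, so for $\zeta\ge0$,
\begin{equation}\label{assoc}
\E\,e^{\zeta S-\kappa{\bf 1}\{S\ge t\}}\le\E e^{\zeta S}\,\bigl(1-\theta\,\PP(S\ge t)\bigr).
\end{equation}
If $S$ is geometric on $\{1,2,\dots\}$ with mean $1/\lambda$, then for $0\le\zeta<\lambda$,
\begin{equation}\label{geom}
\E e^{\zeta S}=\frac{\lambda}{e^{-\zeta}-1+\lambda}\le\frac1{1-\zeta/\lambda}.
\end{equation}

\begin{lemma}\label{suff}
Let $\G$ be regenerative, $\zeta\ge0$, and $\E e^{\zeta L-\kappa N_t}\le1$. Then $\xi(\G,f)\ge\zeta h(t)/\kappa$ for all $f\in\land$. In particular, if the hypothesis holds with $\zeta=\gamma/t$ for every $t\le n$, then $R(\G)\le\kappa/\gamma$.
\end{lemma}

\begin{proof}
Let $Z_k$ count the runs having at least $t$ points among the first $k$ points. From any state, one of the next $s$ transitions is marked with probability at least some $c>0$. If $L\ge k$ and this happens after the $k$th point, then $N_t\le Z_k+s$. Hence
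$$ce^{-\kappa s}\,\E[e^{\zeta k-\kappa Z_k};L\ge k]\le\E e^{\zeta L-\kappa N_t}\le1\qquad(k\ge1).$$
Now split according to the number of rounds completed before the $N$th point, which has at most $N$ values. Each completed round contributes a factor at most $1$, so $\E e^{\zeta N-\kappa Z_N}\le Ne^{\kappa s}/c$. Since $h(t)\le\kappa$, Jensen's inequality gives
$$\PP(\tau\ge N)\le\E e^{-h(t)Z_N}\le\bigl(\E e^{-\kappa Z_N}\bigr)^{h(t)/\kappa},$$
and the lemma follows.
\end{proof}

The next lemma is a near converse. It also shows that reading the energies is of little use in the worst case.

\begin{lemma}\label{reduce}
Let $\G$ be any algorithm with $s$ states and finite loss $R$. There is a regenerative algorithm $(D,J)$ with at most $s$ states such that
\begin{gather}
\E e^{\kappa L/R-\kappa N_1}\le1,\label{shallow}\\
\nu(t)\ge\frac1{(t+1)R}\qquad(1\le t<n),\label{deep}
\end{gather}
and $D$ has spectral radius at most $e^{-\kappa/R}$. It is deterministic if $\G$ is, and it equals $\B_p$ if $\G=\B_p$.
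\end{lemma}

\begin{proof}
There are four steps.

(i) {\it Choice of energies.} Let $P_{u,w}$ be the pair of matrices used at a point of energy $u$ whose only other neighbor has energy $w<u$. To integers $u>w\ge2$ associate $(P_{u,w},P_{w,1})$, which lies in a fixed compact set. Partition that set into finitely many small cells. By Ramsey's theorem, some infinite set of integers has all its pairs in one cell. Let the cell diameter tend to zero and take a limit point $(P,P')$ of the selected cells. Then for each $\eta\in(0,1)$ there is an infinite set $H_\eta$ such that, entrywise,
$$P_{u,w}\ge(1-\eta)P,\qquad P_{w,1}\ge(1-\eta)P'\qquad(u>w\text{ in }H_\eta).$$
Write $P=(D,J)$. Its entries are $0$ or $1$ if $\G$ is deterministic, and it is the pair of $\G$ itself if $\G$ is blind.

(ii) {\it Test landscapes.} Fix $a>\max(n,2s)$ and $0\le t<n$, and choose $e_1>\dots>e_a$ in $H_\eta$. Form two directed paths, in which each neighborhood consists of a point and its successor, if any. The false well $x_1,\dots,x_{a+1}$ has energies $e_1,\dots,e_a,1$. The global well $y_1,\dots,y_{t+1}$ has energies $e_1,\dots,e_t,0$. Put $\mu(x_1)=1-\theta$ and $\mu(y_1)=\theta$. This landscape belongs to $\land$ and has $\xi^*=\kappa/(t+1)$.

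Define an {\it ideal chain} as follows. It is killed on arrival at $y_{\max(t,1)}$. It uses $P'$ at $x_a$, the matrices of $\G$ at $x_{a+1}$, and $P$ elsewhere. Let $\pi_N$ be its probability of surviving the first $N$ points. Comparing paths gives $(1-\eta)^N\pi_N\le\PP(\tau\ge N)$. The ideal chain does not depend on $\eta$, so
\begin{equation}\label{ideal}
\liminf_{N\to\infty}-\frac1N\log\pi_N\ge\frac\kappa{(t+1)R}.
\end{equation}
Its positive transition probabilities are bounded below by some $c>0$ independent of $a$.

(iii) {\it Waiting for a local minimum is too slow.} Call a closed irreducible class of $D+J$ {\it live} if $J$ does not vanish on it. Call a state {\it good} if some state of a live class jumps to it with positive probability. We claim that, for every large $a$, the ideal chain can stay in the false well until it makes a jump into a good state.

Suppose not. Consider any pair $(x_1,i)$ which the chain can reach within the false well, and direct all jumps to $x_1$. Some path of at most $s-1$ transitions leads to a closed irreducible class. This class is not live, since otherwise at most $s$ more transitions would end with a jump into a good state. The chain therefore descends to $x_a$ with probability one. From there a later jump must be possible, or else $\pi_N$ would not tend to zero. A jump is then possible within $s+1$ transitions.

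Thus from every such pair $(x_1,i)$, with probability at least $c^{2s}$, the chain visits at least $a$ points and returns to $x_1$ without leaving the false well. Hence $\pi_{ka}\ge(1-\theta)c^{2sk}$ for all $k$. For large $a$ this contradicts (\ref{ideal}) with $t=0$, and the claim is proved.

(iv) {\it Regeneration.} One good state $o$ serves for infinitely many $a$. Restrict $(D,J)$ to its class, start in $o$, and mark the jumps into $o$. This algorithm is regenerative. After a jump into $o$, the ideal chain follows it until killed, as long as the rounds have $L<a$. Such a round is survived with conditional probability $\exp(-\kappa N_{\max(t,1)})$. Therefore, for some $c'>0$ and all $\zeta\ge0$,
$$\sum_Ne^{\zeta N}\pi_N\ge c'\sum_{m\ge1}\Bigl(\E\bigl[e^{\zeta L-\kappa N_{\max(t,1)}};L<a\bigr]\Bigr)^m.$$
The left side is finite for $\zeta<\kappa/((t+1)R)$, so the expectation is then less than $1$. Monotone convergence in $a$ and $\zeta$ yields
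$$\E\exp\Bigl(\frac{\kappa L}{(t+1)R}-\kappa N_{\max(t,1)}\Bigr)\le1.$$
For $t=0$ this is (\ref{shallow}). For $t\ge1$, Jensen's inequality gives (\ref{deep}).

Finally, fix a state $i$ of the class. A round may reach $i$ along a fixed path of at most $s-1$ transitions, make $m$ descents, and end within $s$ more transitions. This has probability at least $c''(D^m{\bf 1})(i)$, with $c''>0$ independent of $m$, and it entails $L\ge m$ and $N_1\le2s$. By (\ref{shallow}), $(D^m{\bf 1})(i)=O(e^{-\kappa m/R})$, which bounds the spectral radius.
\end{proof}

Summing (\ref{deep}) over $t$ gives, for every algorithm,
\begin{equation}\label{harm}
R(\G)\ge\sum_{t=2}^n\frac1t\ge\log n-1.
\end{equation}

\section{Dependence of the Loss on the Memory}

Lemma \ref{reduce} makes two conflicting demands. Runs of length about $n$ must be fairly frequent, while $D$ must have a small spectral radius. Only a large matrix can meet both. To quantify this, put
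$$I(s,x)=x-s-s\log(x/s)\quad(x\ge s),\qquad I(s,x)=0\quad(0\le x\le s).$$
The function $I$ is homogeneous of degree one and convex in $x$. Define $\Lambda=\Lambda(n,s)>s$ by
$$I(s,\Lambda)=\log n.$$
Since $0\le s\log(\Lambda/s)\le\Lambda/e$, we have
\begin{equation}\label{lam}
s+\log n\le\Lambda\le\frac e{e-1}(s+\log n).
\end{equation}
The defining equation also gives $\Lambda\sim\log n$ when $s/\log n\to0$, and $\Lambda\sim s$ when $s/\log n\to\infty$.

The following lemma is a discrete Chernoff form of the known domination of a phase-type law by an Erlang law; see \cite{HHHT} and \cite[Lemma 3.4]{PS}. We include a proof. Here $\|\cdot\|$ is the largest row sum.

\begin{lemma}\label{clock}
Let $D$ be a substochastic matrix of order at most $s$ and spectral radius at most $1-\lambda$, where $0<\lambda<1$. Then $\|D^m\|\le e^{-I(s,\lambda m)}$ for all $m$.
\end{lemma}

\begin{proof}
Let $T$ be the lifetime of the killed chain with matrix $D$, so that $(D^m{\bf 1})(i)=\PP_i(T>m)$. Put $\rho=1-\lambda$. We show by induction on $s$ that
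\begin{equation}\label{mgf}
\E_iz^T\le\Bigl(\frac{\lambda z}{1-\rho z}\Bigr)^s\qquad(1\le z<1/\rho).
\end{equation}
Let $U$ be the defective generating function of the first return time to $i$. Since $\sum_kU(z)^k=\sum_mD^m(i,i)z^m$ is finite, $1-U$ is positive on $[1,1/\rho)$. It is also concave, so
$$1-U(z)\ge(1-U(1))\,\frac{1-\rho z}{\lambda}.$$
Decomposing at the last visit to $i$ gives
$$\E_iz^T=\frac{1-U(1)}{1-U(z)}\;z\;\E z^{T'}\le\frac{\lambda z}{1-\rho z}\,\E z^{T'},$$
where $T'$ counts the visits to other states after that time. If $s=1$, then $T'=0$. In general $T'$ is either zero or a lifetime of the chain conditioned to avoid $i$. That chain has matrix $D(j,k)\chi(k)/\chi(j)$ on the states where the avoidance probability $\chi$ is positive. This matrix is similar to a principal submatrix of $D$ of order less than $s$, so its spectral radius is at most $\rho$. Induction gives (\ref{mgf}).

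The lemma is trivial if $\lambda m\le s$. Otherwise take $z=e^\zeta$ with $\zeta=\lambda-s/m$. By (\ref{geom}), (\ref{mgf}) and Markov's inequality, $\PP_i(T>m)\le e^{s-\lambda m}(\lambda m/s)^s$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Fix $\theta\in(0,1)$. As $n\to\infty$, uniformly in $s\ge2$,
$$(1-o(1))\max\Bigl\{\log n,\frac{\kappa n}\Lambda\Bigr\}\le R(n,s,\theta)\le(1+o(1))\Bigl(\log n+\frac{\kappa n}\Lambda\Bigr).$$
The upper bound is achieved by blind algorithms.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Let $\G$ have $s$ states and loss $R$. By (\ref{harm}) it remains to prove $R\ge(1-o(1))\kappa n/\Lambda$, and by (\ref{lam}) we may assume $R\le n$. Apply Lemma \ref{reduce}, and put $t=\lceil n/\log n\rceil$ and $m=n-1-t$. The Markov property and $\nu(t)\le1/t$ give
$$\frac1{nR}\le\nu(n-1)\le\nu(t)\|D^m\|\le\frac{\log n}n\|D^m\|.$$
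With $\lambda=1-e^{-\kappa/R}$, Lemma \ref{clock} now yields
$$I(s,\lambda m)\le\log(R\log n)\le\log n+\log\log n.$$
By convexity, $I(s,c\Lambda)\ge c\log n$ for $c\ge1$. Hence $\lambda m\le(1+o(1))\Lambda$. Finally $m\sim n$, and $\lambda\sim\kappa/R$ by (\ref{harm}).
\end{proof}

\begin{proof}[Proof of the upper bound]
The algorithm will be a cyclic counter which advances at random times. We may assume $s\le n/\sqrt{\log n}$, because at that size $\kappa n/\Lambda$ is already $o(\log n)$. Fix $\delta\in(0,1/10)$ and put
$$\lambda=\frac{(1-8\delta)\kappa}{\log n+\kappa n/\Lambda},\qquad y=\frac{\lambda n}\Lambda,\qquad z=\frac{\lambda\log n}\kappa.$$
Then $y+z=1-8\delta$, and $\lambda\to0$ uniformly in $s$. Let $S_m$ be a sum of $m$ independent geometric variables of mean $1/\lambda$. Define $\eta\in(0,1)$ by $1-\theta(1-\eta)=e^{-\kappa/(1+\delta)}$. By Chebyshev's inequality there is an integer $A=A(\delta,\theta)$ such that
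\begin{equation}\label{cheb}
\PP\Bigl(S_m\ge\frac m{(1+\delta)\lambda}\Bigr)\ge1-\eta\qquad(m\ge A).
\end{equation}
Set
$$t_0=\max\Bigl\{\frac1\delta,\frac{(A+1)(1+\delta)}{\kappa\delta}\Bigr\},\qquad B=\frac{(1+\delta)s}\kappa,\qquad r=\Bigl\lfloor\frac B{t_0}\Bigr\rfloor.$$

(i) {\it Construction.} Arrange the $s$ states in a cycle. At each step the state advances with probability $\lambda$ and otherwise stays put. Divide the cycle into arcs of three kinds:
\begin{itemize}
\item[$\triangleright$] $\lceil\delta s\rceil$ {\it short} arcs of one state each;
\item[$\triangleright$] $r$ {\it middle} arcs, the $j$th having $m_j=A+\lceil(1+\delta)\lambda B/j\rceil$ states;
\item[$\triangleright$] one {\it long} arc containing the remaining $k$ states.
\end{itemize}
A step which leaves an arc is a jump. A step which stays in a short arc is a jump or a descent, with probability $1/2$ each. All other steps are descents. A middle or long arc with $m$ states thus produces a single run, of length $S_m$. We start at the beginning of an arc, and a round is one turn of the cycle. The lengths proportional to $1/j$ follow the pattern of the universal schedules in \cite{LSZ,AH}.

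We must check that the arcs fit. Since $(A+1)r\le\delta s$ and $\sum_{j\le r}1/j\le\log n$,
$$\sum_jm_j\le\delta s+(1+\delta)^2zs\le(z+4\delta)s.$$
So $k\ge(y+3\delta)s-1$, and
\begin{equation}\label{k}
k\ge(y+2\delta)s\qquad\text{if }s\ge1/\delta.
\end{equation}
If $s<1/\delta$, then $r=0$ and $k=s-1\ge s/2$. In both cases $k\ge2\delta s$.

(ii) {\it The long run.} Put $t_1=\lceil2s/\theta\rceil$, which is less than $n$ for large $n$. By Markov's inequality for the number of advances in $t_1-1$ steps,
\begin{equation}\label{tone}
\PP(S_k<t_1)\le\frac{\lambda(t_1-1)}k\le\frac\lambda{\theta\delta}\le\min\{\eta,1/2\}
\end{equation}
for large $n$. We claim that, for large $n$ and uniformly in $s$,
\begin{equation}\label{long}
\theta\,t\,\PP(S_k\ge t)\ge s\qquad(t_1\le t\le n).
\end{equation}
Convolutions and tail sums of log-concave sequences are log-concave, so the left side is log-concave in $t$. It suffices to check the endpoints, and (\ref{tone}) settles $t=t_1$. For $t=n$ we may pass to subsequences along which $s/\log n\to\sigma\in[0,\infty]$. Recall that $\lambda n=y\Lambda$.

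If $\sigma=0$, then $\Lambda\sim\log n$ and $\PP(S_k\ge n)\ge(1-\lambda)^n=n^{-y+o(1)}$.

If $0<\sigma<\infty$, then $y\to1-8\delta$, and $\lfloor ys\rfloor<k$ by (\ref{k}). Stirling's formula gives
$$\PP(S_k\ge n)\ge\PP\bigl({\rm Bin}(n-1,\lambda)=\lfloor ys\rfloor\bigr)=e^{-I(ys,y\Lambda)+o(\log n)}=n^{-y+o(1)}.$$
In these two cases $s=O(\log n)$ and $y\le1-8\delta$, so (\ref{long}) holds at $t=n$.

If $\sigma=\infty$, then $\Lambda\sim s$, and (\ref{k}) eventually gives $k\ge\max\{A,(1+\delta)\lambda n\}$. By (\ref{cheb}), $\PP(S_k\ge n)\ge1-\eta$, which suffices because $s=o(n)$. This proves (\ref{long}).

(iii) {\it Verification.} Put $\gamma=(1-\delta)\lambda$ and $\Phi_t=\E e^{\gamma L/t-\kappa N_t}$. We show that $\Phi_t\le1$ for all $t\le n$. The arcs are independent and no run meets two of them, so $\Phi_t$ is a product over arcs. By (\ref{geom}), the holding time of one state satisfies
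$$\E e^{\gamma S_1/t}\le\Bigl(1-\frac{1-\delta}t\Bigr)^{-1}.$$
This is at most $1/\delta$ for every $t$, and at most $e^{1/t}$ for $t\ge1/\delta$.

Suppose that $t\le t_0$. If a short arc lasts for $\ell$ points, its $\ell-1$ internal steps are fair coin tosses. Split them into blocks of $t$ steps. With probability $2^{-t}$ a block consists of a jump followed by $t-1$ descents, and then it starts a run counted by $N_t$. The factor of this arc is thus at most
$$\sum_{\ell\ge1}\lambda e^{\gamma\ell}(1-\theta2^{-t})^{\lfloor(\ell-1)/t\rfloor}\le C\lambda$$
for large $n$, with $C=C(\delta,\theta)$. Hence $\Phi_t\le\delta^{-s}(C\lambda)^{\lceil\delta s\rceil}\le1$ once $C\lambda\le\delta^{1/\delta}$.

Suppose that $t_0<t\le t_1$. By (\ref{cheb}), each middle arc with $j\le B/t$ produces a run of length at least $t$ with probability at least $1-\eta$. By (\ref{tone}), so does the long arc. These are $\lfloor B/t\rfloor+1\ge B/t$ arcs, and (\ref{assoc}) gives
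$$\Phi_t\le\exp\Bigl(\frac st-\frac\kappa{1+\delta}\,\frac Bt\Bigr)=1.$$

For the remaining $t$, (\ref{assoc}) and (\ref{long}) give $\Phi_t\le e^{s/t}(1-s/t)\le1$.

By Lemma \ref{suff}, the loss is at most
$$\frac\kappa\gamma=\frac{\log n+\kappa n/\Lambda}{(1-\delta)(1-8\delta)}$$
for large $n$. Since $\delta$ was arbitrary, the proof is complete.
\end{proof}

\begin{corollary}\label{cor}
For fixed $\theta$ and $n\to\infty$,
$$R(n,s,\theta)\sim\begin{cases}\kappa n/\log n&\text{if }2\le s\ll\log n,\\ \kappa n/s&\text{if }\log n\ll s\ll n/\log n,\\ \log n&\text{if }s\gg n/\log n.\end{cases}$$
The number of states needed for a loss $O(\log n)$ has order $n/\log n$. A deterministic algorithm with fewer than $n-1$ states has infinite loss.
\end{corollary}

\begin{proof}
Only the last statement does not follow from Theorem \ref{main}. If the loss were finite, Lemma \ref{reduce} would give a matrix $D$ of zeros and ones with spectral radius less than $1$. Its graph has no cycle, so every run has length at most $s$. Then $\nu(n-1)=0$, contrary to (\ref{deep}).
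\end{proof}

The lower bound persists if $\xi^*(f)$ is replaced by the smaller benchmark $\sup_p\xi(\B_p,f)$, which corresponds to the tuning in \cite{T}. On the test landscape with $t=0$, the algorithm $\B_0$ has rate $\kappa$. For $t\ge1$ and $1-p=1/(t+1)$, Lemma \ref{suff} with (\ref{assoc}) and (\ref{geom}) gives a rate at least $\theta(1-p)p^t\ge\theta/(e(t+1))$. So (\ref{shallow}) is unchanged, and (\ref{deep}) holds with an extra factor $\theta/(e\kappa)$. This factor multiplies the bound $\log n$. In the proof of the bound $(1-o(1))\kappa n/\Lambda$ it enters only under a logarithm, so that bound is unaffected.

\section{Dependence of the Loss on the Restart Law}

We now return to $\B_p$. Its natural generalization is a {\it renewal algorithm}, in which the run lengths are independent, identically distributed, and independent of the positions. We put no limit on the memory used to generate one length.

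\begin{theorem}\label{renewal}
Fix $\theta\in(0,1)$ and let $n\to\infty$.
\begin{itemize}
\item[1.] Both $R(n,1,\theta)$ and $\inf_pR(\B_p)$ are asymptotic to $\kappa n/(\theta\log n)$. The choice $p=n^{-1/(n-1)}$ achieves this, and every choice which achieves it has $1-p\sim(\log n)/n$.
\item[2.] The least loss of a renewal algorithm is asymptotic to $\kappa n/(2\log n)$.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts a round is a single run, and in the lower bounds we may assume that the loss $R$ is at most $n$.

1. For $s=1$, Lemma \ref{reduce} produces a Bernoulli algorithm. Write $\lambda=1-p$. Then (\ref{shallow}) and (\ref{deep}) give
$$1-e^{-\kappa/R}\le\theta\lambda,\qquad\lambda(1-\lambda)^{n-2}\ge\frac1{nR}\ge\frac1{n^2}.$$
The second inequality forces $\lambda\le(1+o(1))(\log n)/n$, and the first then gives $R\ge(1-o(1))\kappa/(\theta\lambda)$. This proves the lower bound and the last assertion.

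For $p=n^{-1/(n-1)}$, the log-concave sequence $tp^{t-1}$ equals $1$ at $t=1$ and $t=n$, so it is at least $1$ in between. By (\ref{assoc}) and (\ref{geom}),
$$\E e^{\theta\lambda L/t-\kappa N_t}\le\frac{1-\theta p^{t-1}}{1-\theta/t}\le1.$$
Lemma \ref{suff} gives $R(\B_p)\le\kappa/(\theta\lambda)\sim\kappa n/(\theta\log n)$.

2. A finite loss requires $L<\infty$ almost surely. On a landscape with $q(t-1)=\theta$, the series argument in step (iv) of Lemma \ref{reduce} applies directly and gives
$$\E e^{\kappa L/(tR)-\kappa{\bf 1}\{L\ge t\}}\le1\qquad(1\le t\le n).$$
For $t=1$ this says $\E e^{\kappa L/R}\le e^\kappa$. For $t=n$, Jensen's inequality gives $\PP(L\ge n)\ge1/(nR)\ge n^{-2}$. Together they imply $\kappa n/R\le\kappa+2\log n$.

Conversely, fix $\delta\in(0,1)$ and put $\gamma=(2-\delta)(\log n)/n$. Choose $1\le L\le n$ with $\PP(L\ge t)=2\gamma/(\theta t)$ for $2\le t\le n$. This defines a regenerative algorithm with $n$ states. For $\zeta\ge0$,
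$$\E e^{\zeta L}\le1+\zeta\sum_{\ell=1}^ne^{\zeta\ell}\,\PP(L\ge\ell)\le1+\zeta\Bigl(e^\zeta+\frac{2\gamma}\theta e^{\zeta n}\log n\Bigr).$$
At $\zeta=\gamma$ this tends to $1$, so it is eventually less than $e^\kappa$. At $\zeta=\gamma/t$ with $t\ge2$, it is eventually at most $1+2\zeta$, because $e^{\zeta n}\le n^{1-\delta/2}$; here also $1-\theta\PP(L\ge t)=1-2\zeta$. By (\ref{assoc}) and Lemma \ref{suff}, the loss is at most $\kappa/\gamma$.
\end{proof}

\section{Dependence of the Loss on the Mass of the Global Well}

The spectral radius bound in Lemma \ref{reduce} weakens as $\theta$ decreases. For very small wells the remaining difficulty is (\ref{deep}): a few states must serve all time scales between $1$ and $n$.

\begin{theorem}\label{narrow}
There is an absolute constant $c>0$ such that, for $n\ge8$, $1\le s\le\log n$ and $0<\theta\le1/n$,
$$c\,\frac{s^2n^{1/s}}{\log n}\le R(n,s,\theta)\le7\,\frac{s^2n^{1/s}}{\log n}.$$
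The lower bound holds for all $\theta\in(0,1)$.
\end{theorem}

\begin{proof}
Put $u=n^{1/s}\ge e$ and $R_0=3su/\log u=3s^2n^{1/s}/\log n$.

{\it Upper bound.} Let $\lambda_j=(\log u)/(2u^j)$ for $1\le j\le s$. At the start of each run choose state $j$ with probability proportional to $\lambda_j$, and end the run with probability $\lambda_j$ per step. Each run is a round, and
$$t\nu(t)=\frac1s\sum_jt\lambda_j(1-\lambda_j)^{t-1}\ge\frac1s\max_j\,t\lambda_je^{-2t\lambda_j}.$$
If $u^{j-1}\le t\le u^j$, then $t\lambda_j$ lies between $(\log u)/(2u)$ and $(\log u)/2$. The unimodal function $we^{-2w}$ is at least $(\log u)/(3u)$ at both ends of this interval. Hence
\begin{equation}\label{mix}
t\nu(t)\ge1/R_0\qquad(1\le t\le n).
\end{equation}
Take $\zeta=\theta/(2R_0t)$. Then $\zeta\le1/(4n)\le\lambda_j/2$ for all $j$, so (\ref{geom}) gives $\E e^{\zeta L}\le1+2\zeta\E L$. By (\ref{mix}), $\theta\PP(L\ge t)\ge2\zeta\E L$. Now (\ref{assoc}) and Lemma \ref{suff} bound the loss by $2R_0\kappa/\theta$. This is at most $7R_0/3$, since $\theta\le1/8$.

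{\it Lower bound.} Apply Lemma \ref{reduce} to an algorithm of finite loss $R$, so that $t\nu(t)\ge1/(2R)$ for $t<n$. Below, $C$ denotes absolute constants. Let
$$g_i=\sum_{m\ge0}D^m(i,i)\ge1$$
be the expected number of visits to state $i$ in a run which visits it at all. Number the states so that $g_1\le g_2\le\cdots$, and put
$$M_j=g_1+\dots+g_j,\qquad T_j=\lceil2M_j\rceil\le3M_j.$$
Let $w_i\,\E L$ be the expected number of visits to $i$ in a round, so that $\sum_iw_i=1$. By the strong Markov property, the expected number of runs in a round which visit $i$ is $w_i\E L/g_i$.

From any state, the expected number of visits to $\{1,\dots,j\}$ before the next jump is at most $M_j$. So a run continues for $T_j$ more points inside this set with probability at most $1/2$. Separating the runs which visit a state above $j$, we obtain for each integer $k\ge1$
\begin{equation}\label{split}
\nu(kT_j)\le\sum_{i>j}\frac{w_i}{g_i}+2^{1-k}\nu(T_j).
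\end{equation}
Define $\alpha_j=g_{j+1}\sum_{i>j}w_i/g_i$ whenever state $j+1$ exists, and $\beta_j=T_j\nu(T_j)$. Let $k_j$ be the least positive integer $k$ with $k2^{1-k}\beta_j\le1/(4R)$. Then $k_j\le C\log(e+R\beta_j)$.

Every run visits some state, so $\nu(1)\le\alpha_0/g_1$ and $M_1\le2R\alpha_0$. If $k_jT_j<n$, then (\ref{split}) gives $k_jT_j\sum_{i>j}w_i/g_i\ge1/(4R)$. In that case state $j+1$ exists, $g_{j+1}\le12Rk_j\alpha_jM_j$, and
\begin{equation}\label{ratio}
M_{j+1}/M_j\le12k_j(1+R\alpha_j).
\end{equation}
Consequently there is a first index $l\le s$ with $k_lT_l\ge n$, and $n\le3k_lM_l$. Let $\Gamma$ be the set of $j\in\{1,\dots,l-1\}$ with $M_{j+1}\ge4M_j$. Using (\ref{ratio}) on $\Gamma$ and the bound $4$ elsewhere,
\begin{equation}\label{prod}
n\le C^s\prod_{j\in\Gamma\cup\{0\}}(1+R\alpha_j)\prod_{j\in\Gamma\cup\{l\}}\log(e+R\beta_j).
\end{equation}

For $j\in\Gamma$ we have $g_{j+1}\ge3M_j$. So the numbers $g_{j+1}$, $j\in\Gamma\cup\{0\}$, grow by factors of at least $3$, and
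$$\sum_{j\in\Gamma\cup\{0\}}\alpha_j=\sum_i\frac{w_i}{g_i}\sum_{j\in\Gamma\cup\{0\},\ j<i}g_{j+1}\le\frac32.$$
The numbers $T_j$, $j\in\Gamma\cup\{l\}$, grow by factors of at least $2$, so the intervals $(T_j/2,T_j]$ are disjoint. As $\nu$ is nonincreasing with sum $1$, it follows that $\sum_{j\in\Gamma\cup\{l\}}\beta_j\le2$.

Each product in (\ref{prod}) has at most $s$ factors. The functions $\log(1+x)$ and $\log\log(e+x)$ are increasing and concave, and they vanish at $0$. Jensen's inequality therefore gives
$$u\le C(1+2R/s)\log(e+2R/s),$$
whence $1+2R/s\ge u/(C\log u)$. By (\ref{harm}), $R\ge s/2$, so the left side is at most $4R/s$. This proves the lower bound.
\end{proof}

The algorithm in this proof also separates the convergence rate from the expected running time. For every $\theta$ and every $f\in\land$, Wald's identity and (\ref{mix}) give
\begin{equation}\label{mean}
\E[\tau+1]\le\min_{t\le n}\frac{\E L}{F(t)\,\PP(L\ge t)}\le R_0\min_t\frac t{F(t)}.
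\end{equation}
By \cite{LSZ}, the last minimum is within an absolute constant factor of the least expected running time of any restart schedule. With $s=\lfloor\log n\rfloor$ we have $R_0=O(\log n)$.

\section{Conclusions}

For a fixed bound $\theta$ on the mass of the global well, and for large $n$, our results delimit the worst-case benefit of the randomization proposed in \cite{T}:
\begin{itemize}
\item[$\triangleright$] With fewer than $n-1$ states, randomization is necessary for a finite loss.
\item[$\triangleright$] Without memory, the minimax level of randomization is asymptotic to $(\log n)/n$.
\item[$\triangleright$] Using $o(\log n)$ states improves the loss asymptotically by a factor of at most $1/\theta$. Using the best renewal law improves it by the factor $2/\theta$.
\item[$\triangleright$] Between $\log n$ and $n/\log n$ states, the loss is inversely proportional to the number of states.
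\end{itemize}
These are minimax statements. They do not conflict with the computations in \cite{T}, which concern particular families of landscapes.

The picture differs from the one for expected running time. Ashur and Har-Peled \cite{AH} showed that independent random restart times match the running time guarantee of \cite{LSZ}, with high probability. For the convergence rate, Theorem \ref{renewal} shows that all such strategies lose at least order $n/\log n$, while a loss of order $\log n$ is achievable. Similarly, by (\ref{mean}), $\log_2\log n+O(1)$ bits of memory give a logarithmic loss in expectation, in the spirit of approximate counting \cite{M}. By Corollary \ref{cor}, the same guarantee for the rate takes $(1-o(1))\log_2n$ bits.

The idea that a Markov chain with few states is a poor clock goes back at least to Aldous and Shepp \cite{AS}. Blind restart controllers given by a pair of matrices also appear in \cite{FD}, where they are studied as sources of randomness for computation.

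Three questions remain open. For $s$ of order $n/\log n$, the bounds in Theorem \ref{main} differ by a factor of up to $2$. We have not matched the bounds when $\theta$ tends to zero more slowly than $1/n$. Finally, for algorithms which read the energies, our lower bounds use false wells of unrestricted depth. A known bound on that depth could make local minima useful as an external clock.

\section{Appendix}

We collect the recurring notation. All logarithms without a subscript are natural, and $a\ll b$ means $a/b\to0$.
\begin{itemize}
\item $q(j)$: mass of the points exactly $j$ descents away from $f^{-1}(0)$.
\item $F(t)=1-e^{-h(t)}$: success probability of a run of length $t$.
\item $\land$: landscapes whose global well has depth less than $n$ and positive mass at most $\theta=1-e^{-\kappa}$.
\item $D,J$: transition matrices of the memory for descents and for jumps.
\item $\B_p$: the algorithm which descends with probability $p$ and otherwise jumps.
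\item $\xi(\G,f)$, $\xi^*(f)$: convergence rates of $\G$ and of the best tuned schedule.
\item $R(\G)$, $R(n,s,\theta)$: loss of $\G$, and least loss with $s$ states.
\item $L$, $N_t$: length of a round, and number of its runs of length at least $t$.
\item $\nu(t)=\E N_t/\E L$: number of such runs per unit time.
\item $\Lambda$: the root above $s$ of $\Lambda-s-s\log(\Lambda/s)=\log n$.
\end{itemize}

\end{document}
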